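\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{boxedminipage}
\usepackage[noend]{algpseudocode}
\newcommand{\opt}{\ensuremath{\mathtt{opt}}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\mech}[1]{\textbf{#1}}

\begin{document}
\title{Tight Budget Feasible Mechanisms for Competitive Markets with Divisible Agents and Unbounded Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tight Budget Feasible Mechanisms with Divisible Agents}
\institute{}
\maketitle

\begin{abstract}
We study budget feasible procurement from $n\ge2$ divisible agents with linear costs, without the small bidder assumption and without a bound on the costs. A market is $\theta$-competitive if the agents' value over cost ratios differ by a factor of at most $\theta$. For linear valuations, possibly with caps or polymatroid constraints, we determine the best approximation guarantee for every $\theta$ and for two benchmarks. Against the optimum without the most important agent it is $\gamma_\theta=1/(2-\eta+\ln\eta)$, where $\eta\in[1/e,1]$ solves $(1+\ln\eta)/\eta=1/\theta$. Thus $\gamma_2\approx1.302$ and $\gamma_\infty=e/(e-1)$. One deterministic mechanism, which does not know $\theta$, attains all these guarantees in every finite market. Against the full optimum, with $\theta$ known, the best guarantee is $1+2\ln\theta$. For any number of agent types with concave valuations, we obtain the optimal guarantee $e/(e-1)$ against the first benchmark with no assumption on competition. If costs are at most the budget, we obtain a guarantee of $2$ against the full optimum for these valuations. The earlier bounds were linear in the number of types, and $7.46$ for separable valuations.
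\end{abstract}

\section{Introduction}

An auctioneer with budget $B$ wants to buy services from a set of agents $A=[n]$. She may buy any fraction $x_i\in[0,1]$ of the service of agent $i$, who then incurs a cost $c_ix_i$. Her valuation is public, but $c_i$ is known only to agent $i$. A \emph{budget feasible} mechanism, in the sense of Singer~\cite{singer}, has to elicit the costs truthfully while paying at most $B$ in total. Its value is usually compared with $\opt$, the value that the auctioneer could afford if she knew the costs.

No finite guarantee against $\opt$ is possible in general, because a monopolist with an unknown and unbounded cost can extract the entire budget for very little~\cite{anari}. Earlier work on divisible agents therefore limits the size of the agents. Anari et al.~\cite{anari} assume that all costs are negligible compared with $B$, and show that $e/(e-1)$ is the optimal guarantee in this limit for linear valuations. Klumper and Sch\"afer~\cite{ks} assume only that $c_i\le B$. They also introduce \emph{$\theta$-competitive} markets, in which the value over cost ratios of the agents lie within a factor $\theta$ of each other. For $\theta=2$ they place the optimal guarantee between $1.18$ and $2$.

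Their model suggests that the obstacle is a lack of competition, and that size may not matter. We therefore ask: if the agents may be arbitrarily large and arbitrarily expensive, exactly how much value does a given degree of competition secure?

We answer this for two benchmarks. One is $\opt$. The other is the \emph{monopoly-free optimum} $K=\min_i\opt_{-i}$, where $\opt_{-i}$ is the optimum without agent $i$. It differs from $\opt$ by at most the value of one agent, and it equals $\opt$ when every agent can be replaced at no loss.

\paragraph{Our Contributions.}
Klumper and Sch\"afer buy a fixed fraction of the optimum greedily. We average such greedy allocations over a range of quantities $q\le K$ with density $1/q$. In Section~\ref{sec:con} we show that this gives a guarantee of $e/(e-1)$ against $K$ in every market, with no error term. This holds for any number of agent types with concave valuations, and with a polymatroid constraint in each type. The main step is an inequality for VCG payments (Lemma~\ref{lem:key}). It says that the extra payments caused by the market power of \emph{all} agents together, averaged over $q$, are at most the cost of replacing \emph{one} agent.

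Section~\ref{sec:comp} contains our main result. It concerns \emph{polymatroid valuations}, which include linear valuations and agent types with capped linear valuations. For $\theta\in[1,\infty]$, define $\eta_\theta\in[1/e,1]$ and $\gamma_\theta$ by
\begin{equation}\label{eq:gamma}
\frac{1+\ln\eta_\theta}{\eta_\theta}=\frac1\theta,
\qquad
\gamma_\theta=\frac1{2-\eta_\theta+\ln\eta_\theta}.
\end{equation}
We give a mechanism without parameters that is truthful and budget feasible on all inputs. For every $\theta$, it obtains value at least $K/\gamma_\theta$ in every $\theta$-competitive market. For no $\theta$ can this be improved, even by a randomized mechanism that knows $\theta$ and faces only small bidders. In particular, $\gamma_\theta$ is also the optimal guarantee against $\opt$ in the limit where each agent's value is negligible. The lower bound of $1.18$ in the model of~\cite{ks} rises to $\gamma_2\approx1.302$.

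In Section~\ref{sec:opt} we keep the costs unbounded and compare with the full optimum. For polymatroid valuations and a known finite $\theta$, the optimal guarantee is exactly $1+2\ln\theta$.

In Section~\ref{sec:two} we return to the assumption $c_i\le B$ and drop competitiveness. We prove that buying half of the optimum greedily is budget feasible for any number $t$ of concave types. This replaces the guarantee $O(t)$ of~\cite{ks} by $2$. It also improves the guarantee $4+2\sqrt3\approx7.46$ of Amanatidis et al.~\cite{akmst} for separable concave valuations. We do not prove that this last bound is tight.

\begin{table}[t]
\centering
\setlength{\tabcolsep}{4pt}
\renewcommand{\arraystretch}{1.2}
\caption{Our guarantees. All lower bounds hold for linear valuations. The lower bound $e/(e-1)$ is due to Anari et al.~\cite{anari}.}
\begin{tabular}{|l|l|c|c|c|c|}
\hline
\bf Valuation & \bf Costs & \bf Against & \bf Upper & \bf Lower & \bf Sect.\\
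\hline\hline
polymatroid & $\theta$-competitive & $K$ & $\gamma_\theta$ & $\gamma_\theta$ & \ref{sec:comp}\\
polymatroid & $\theta$-competitive & $\opt$ & $1+2\ln\theta$ & $1+2\ln\theta$ & \ref{sec:opt}\\
\hline
concave types & arbitrary & $K$ & $\frac e{e-1}$ & $\frac e{e-1}$ & \ref{sec:con}\\
concave types & $c_i\le\varepsilon B$ & $\opt$ & $(1+\varepsilon)\frac e{e-1}$ & $\frac e{e-1}$ & \ref{sec:con}\\
concave types & $c_i\le B$ & $\opt$ & $2$ & $\frac e{e-1}$ & \ref{sec:two}\\
\hline
\end{tabular}
\end{table}

\paragraph{Related Work.}
For indivisible agents with additive values, the work of Singer~\cite{singer} and Chen et al.~\cite{chen} led to the deterministic guarantee $3$ and the randomized guarantee $2$ of Gravin et al.~\cite{gravin}. For divisible agents with $c_i\le B$ and linear valuations, Klumper and Sch\"afer~\cite{ks} obtain $2.62$, and Amanatidis et al.~\cite{akmst} obtain $2$ by adapting~\cite{gravin}. From~\cite{ks} we take the models, the truncated greedy allocation, and the device of crediting each agent with his marginal value in the greedy order.

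Anari et al.~\cite{anari} buy a fraction from each agent that depends on his own cost through a logarithmic curve. For equal values and $c_i\le\varepsilon B$ they obtain $(1-1/e)(1-6\varepsilon/5)\opt$. Our lower bound in Section~\ref{sec:comp} is their Bayesian argument, with the distribution adapted to $[1,\theta]$. Rubinstein and Zhao~\cite{rz} give a mechanism that adapts to the instance and asymptotically matches every uniform mechanism. Both papers need small bidders.

Benchmarks that discount one agent are standard in prior-free auctions~\cite{ghksw}. Neogi et al.~\cite{nps} brought them to budget feasibility. They obtain constant guarantees for XOS valuations and multidimensional costs against the best affordable allocation, evaluated after its most important agent is deleted. That benchmark is at most $K$, since $K$ allows the budget to be spent anew after the deletion. For two identical agents who can each absorb the budget it is $K/2$.

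Log-uniform distributions are a familiar tool, for example in consensus estimates~\cite{gh}. Section~\ref{sec:opt} uses log-uniform posted prices, and its lower bound follows the logarithmic bound of Chan and Chen~\cite{chan} for multi-unit sellers. A related ratio, $1+\ln\theta$, is known for the non-strategic online knapsack problem~\cite{zcl}.

\section{Preliminaries}\label{sec:pre}

There are $n\ge2$ agents. Agent $i$ has a public value $v_i>0$, a private cost $c_i\in[0,\infty)$ and a \emph{unit cost} $z_i=c_i/v_i$. If he supplies $x_i\in[0,1]$ and is paid $p_i$, his utility is $p_i-c_ix_i$. We allow a public upper bound $h\in(0,\infty]$ on true and declared costs. Unless stated otherwise, $h=\infty$. We write $\bc$ for the declared costs as well, and $a_+=\max\{a,0\}$.

The agents are partitioned into types $A_1,\dots,A_t$. Type $j$ has a continuous, concave, non-decreasing function $l_j$ with $l_j(0)=0$. It also has a monotone submodular function $g_j$ on $A_j$ with $g_j(\emptyset)=0$ and $g_j(\{i\})\le v_i$. The valuation is $v(\bx)=\sum_jl_j(V_j(\bx))$, where
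\[
V_j(\bx)=\max\Big\{\sum_{i\in A_j}y_i:\ 0\le y_i\le v_ix_i,\ \sum_{i\in S}y_i\le g_j(S)\ \ \forall S\subseteq A_j\Big\}.
\]
We call this a valuation with \emph{concave types}. It is concave and non-decreasing. The choice $g_j(S)=\sum_{i\in S}v_i$ gives the concave model of~\cite{ks}, and singleton types give separable concave valuations. If $t=1$ and $l_1$ is the identity, we write $g=g_1$ and call $v$ a \emph{polymatroid valuation}. Linear valuations are of this form. So are linear valuations with a cap $M_j$ on each group $T_j$ of a partition of $A$, by taking $g(S)=\sum_j\min\{M_j,\sum_{i\in S\cap T_j}v_i\}$.

Let $\bc^i$ be $\bc$ with $c_i$ replaced by $h$, where an agent of infinite cost cannot be used. Our benchmarks are
\[
\opt(\bc)=\max\Big\{v(\bx):\bx\in[0,1]^n,\ \sum_ic_ix_i\le B\Big\},
\qquad K(\bc)=\min_i\opt(\bc^i).
\]
Both are non-increasing in every cost. For $h=\infty$ we have $K=\min_i\opt_{-i}$, and a finite $h$ can only increase $K$.

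A mechanism is \emph{truthful} if declaring the true cost is a dominant strategy. It is \emph{individually rational} if $p_i\ge c_ix_i$, and \emph{budget feasible} if $\sum_ip_i\le B$, for all declarations. It has \emph{guarantee} $\gamma$ against a benchmark if $\gamma\,v(\bx)$ is at least that benchmark. Our mechanisms are deterministic, and Appendix~\ref{app} discusses how to compute them. Our lower bounds also cover randomized mechanisms that have these properties only in expectation.

\begin{theorem}[Myerson~\cite{myerson}, Archer and Tardos~\cite{at}]\label{thm:at}
If each $x_i(\cdot,\bc_{-i})$ is non-increasing and has a finite integral over $[0,h)$, then the payments
\begin{equation}\label{eq:pay}
p_i(\bc)=c_ix_i(\bc)+\int_{c_i}^{h}x_i(u,\bc_{-i})\,du
\end{equation}
give a truthful and individually rational mechanism. Conversely, suppose a mechanism is truthful and individually rational for $c_i$ in an interval $[a,a']$. Then $x_i$ is non-increasing there, and $p_i\ge c_ix_i+\int_{c_i}^{a'}x_i(u,\bc_{-i})\,du$.
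\end{theorem}

\paragraph{The Greedy Allocation.}
Fix $\bc$. Order each type by non-decreasing unit cost, with ties broken by index. Let $P_i$ be the set of predecessors of $i$ in his type $j$. We say that $i$ \emph{owns} the interval $J_i=(g_j(P_i),\,g_j(P_i\cup\{i\})]$, and we call its points \emph{units} of type $j$. By the greedy algorithm for polymatroids~\cite{edmonds}, a cheapest allocation with $V_j=U$ is given by $v_ix_i=|J_i\cap(0,U]|$.

The \emph{price} of a unit $U\in J_i$ is $z_i/l_j'(U)$, where $l_j'$ is the left derivative. Units with $l_j'(U)=0$ are discarded. The \emph{value} of a set of units of type $j$ is the integral of $l_j'$ over it. Within a type, the price is non-decreasing and left-continuous in $U$. Hence a cheapest allocation of value $q\le v(\mathbf 1)$ buys the units of all types in order of price until the value is $q$. We break ties first by type and then by $U$, and use the following notation.
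\begin{itemize}
\item $\xi(q)=\xi(q;\bc)$ is this allocation, and $C(q)$ is its cost. Each $\xi_i(q)$ is continuous and non-decreasing in $q$.
\item $s_i(q)$ is the value of the units bought from $i$. The $s_i$ are non-decreasing and sum to $q$, so they are $1$-Lipschitz.
\item $F(\lambda)$ is the total value of the units with price at most $\lambda$.
\end{itemize}
We write $C^i$ and $F^i$ for the same objects under $\bc^i$. The units of $\xi(q)$ with price above $\lambda$ have value $(q-F(\lambda))_+$. Therefore
\begin{equation}\label{eq:cost}
C(q)=\int_0^\infty(q-F(\lambda))_+\,d\lambda,\qquad
C^i(q)=\int_0^\infty(q-F^i(\lambda))_+\,d\lambda .
\end{equation}

\begin{lemma}\label{lem:sub}
For every agent $i$ and every $\lambda>0$:
\begin{enumerate}
\item[(a)] $F^i(\lambda)\le F(\lambda)$;
\item[(b)] if $F^i(\lambda)<F(\lambda)$, then $\xi_k(F^i(\lambda);\bc^i)\ge\xi_k(F(\lambda);\bc)$ for all $k\ne i$;
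\item[(c)] $F^i(\lambda)\ge q-s_i(q)$ for all $q\le F(\lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Only the type $j$ of agent $i$ is affected. The owner of a unit $U$ has unit cost $\min\{z:g_j(\{k\in A_j:z_k\le z\})\ge U\}$. Raising $c_i$ cannot lower this number, which gives (a).

For (b), let $(0,U]$ be the units of type $j$ with price at most $\lambda$ under $\bc$. Let $z^*$ be the unit cost of the owner of $U$. If $h/v_i\le z^*$, the set $\{k\in A_j:z_k\le z^*\}$ is the same under $\bc^i$. Then $U$ still has price at most $\lambda$, contrary to $F^i(\lambda)<F(\lambda)$. So $h/v_i>z^*$. Suppose $k\ne i$ owns a part of $(0,U]$ of length $y_k>0$. Then $z_k\le z^*$, so his predecessors under $\bc^i$ are $P_k\setminus\{i\}$. His new interval starts no later by monotonicity of $g_j$, and it is no shorter by submodularity. As $l_j$ is concave, its initial part of length $y_k$ still has price at most $\lambda$.

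Claim (c) is trivial if $F^i(\lambda)=F(\lambda)$. Otherwise, by (b), $F^i(\lambda)$ is at least the value of $\xi(q;\bc)$ with agent $i$ deleted. The deletion lowers $V_j$ by $v_i\xi_i(q)$. By concavity of $l_j$, this loses at most $s_i(q)$. \qed
\end{proof}

The VCG payment to agent $i$ for the fixed quantity $q$ is
\[
\pi_i(q)=c_i\xi_i(q)+C^i(q)-C(q).
\]
Let $\Pi=\sum_i\pi_i$. By \eqref{eq:cost},
\begin{equation}\label{eq:Pi}
\Pi(q)=\int_0^\infty I(\lambda,q)\,d\lambda,\qquad
I(\lambda,q)=(q-F(\lambda))_++\sum_i\delta_i(\lambda,q),
\end{equation}
where $\delta_i(\lambda,q)=(q-F^i(\lambda))_+-(q-F(\lambda))_+$. Lemma~\ref{lem:sub} gives
\begin{equation}\label{eq:delta}
\delta_i(\lambda,q)=\big(\min\{q,F(\lambda)\}-F^i(\lambda)\big)_+\le s_i\big(\min\{q,F(\lambda)\}\big).
\end{equation}
Summing over $i$ shows that $I(\lambda,q)\le q$. The next lemma allows the quantity to depend on the declarations.

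\begin{lemma}\label{lem:rule}
Let $Q_i(r,\bc)\in[0,\opt(\bc)]$ be continuous in $r\in[0,1]$ and non-increasing in $c_i$. Assume that $h<\infty$ or that $Q_i\le K$. Then the allocation $x_i(\bc)=\int_0^1\xi_i(Q_i(r,\bc);\bc)\,dr$ with payments \eqref{eq:pay} is truthful and individually rational, and $p_i(\bc)\le\int_0^1\pi_i(Q_i(r,\bc))\,dr$.
\end{lemma}

\begin{proof}
Fix $q$ and $\bc_{-i}$. As a function of the declaration $u$ of agent $i$, the least cost of value $q$ is a minimum of affine functions. It is thus concave, with supergradient $\xi_i(q;u,\bc_{-i})$. So this supergradient is non-increasing in $u$, and its integral from $c_i$ to $h$ is at most $C^i(q)-C(q)$. For $\bc'=(u,\bc_{-i})$ with $u\ge c_i$, we obtain
\[
\xi_i(Q_i(r,\bc');\bc')\le\xi_i(Q_i(r,\bc);\bc')\le\xi_i(Q_i(r,\bc);\bc).
\]
Hence $x_i$ is non-increasing. Integrating the first inequality over $u$ and $r$ gives the payment bound. The integral in \eqref{eq:pay} is finite because $h<\infty$, or because $\pi_i(q)\le C^i(q)\le B$ for $q\le K$. Theorem~\ref{thm:at} now applies. \qed
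\end{proof}

\section{Agent Types with Concave Valuation Functions}\label{sec:con}

In this section $h\in(0,\infty]$ is arbitrary.

\paragraph{The Mechanism.}
If all agents were infinitesimal, the VCG payments for quantity $q$ would be at most $qC'(q)$. Their average under the probability density $1/q$ on $[K/e,K]$ would then be at most $C(K)-C(K/e)\le B$. A large agent is paid more, because he moves the price. We show that the gap between $C(K)$ and $B$ always covers these extra payments.

\begin{center}
\begin{boxedminipage}{11cm}
\mech{Averaged Greedy (AG)}
\begin{algorithmic}[1]
\small
\State Compute $K=\min_i\opt(\bc^i)$
\State Set $\bx=\int_0^1\xi(Ke^{r-1};\bc)\,dr$
\State \textbf{return} $\bx$ and the payments \eqref{eq:pay}
\end{algorithmic}
\end{boxedminipage}
\end{center}

By Lemma~\ref{lem:rule}, \mech{AG} is truthful and individually rational. If $K=0$, nothing is bought or paid. Otherwise we scale the values so that $K=1$, and define
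\[
\varphi(\lambda)=\min\{F(\lambda),1\},\quad
d_i(\lambda)=\delta_i(\lambda,1),\quad
D_i=\int_0^\infty d_i(\lambda)\,d\lambda=C^i(1)-C(1).
\]
The definition of $K$ gives
\begin{equation}\label{eq:slack}
C(1)+D_i\le B\qquad\text{for every } i.
\end{equation}
We state the key lemma for a general lower end $\eta\in[1/e,1]$, as Section~\ref{sec:comp} needs this. Let $\omega(q)=1/\max\{q,\eta\}$ and
\[
O_i(\lambda)=\int_\eta^{\max\{\eta,\varphi(\lambda)\}}\delta_i(\lambda,q)\,\frac{dq}q,
\qquad
w_i=\frac12\int_0^1\omega(q)\,s_i'(q)\,dq .
\]
The term $O_i$ accounts for the market power of agent $i$. The weights $w_i$ do not depend on $\lambda$. Since $\sum_is_i'=1$ almost everywhere,
\begin{equation}\label{eq:weights}
\sum_iw_i=\frac{1-\ln\eta}2\le1 .
\end{equation}

\begin{lemma}\label{lem:key}
We have $O_i(\lambda)\le w_id_i(\lambda)$ for all $i$ and $\lambda$, and
\[
\int_\eta^1\Pi(q)\,\frac{dq}q\le C(1)-C(\eta)+\sum_i\int_0^\infty O_i(\lambda)\,d\lambda .
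\]
\end{lemma}

\begin{proof}
Fix $\lambda$ and omit it from the notation. For $q>\varphi$ we use $I(q)\le q$. For $q\le\varphi$ we have $I(q)=\sum_i\delta_i(q)$. Hence
\[
\int_\eta^1I(q)\,\frac{dq}q\le1-\max\{\eta,\varphi\}+\sum_iO_i
=(1-F)_+-(\eta-F)_++\sum_iO_i .
\]
Integrating over $\lambda$ gives the second claim, by \eqref{eq:cost} and \eqref{eq:Pi}.

For the first claim, \eqref{eq:delta} shows that $d_i\le s_i(\varphi)$, and that
\begin{equation}\label{eq:ramp}
\delta_i(q)=(q-\varphi+d_i)_+\qquad\text{for } q\le\varphi .
\end{equation}
Therefore
\[
O_i\le\int_{\varphi-d_i}^{\varphi}(q-\varphi+d_i)\,\omega(q)\,dq
\le\frac{d_i}2\int_{\varphi-d_i}^{\varphi}\omega(q)\,dq
\le\frac{d_i}2\int_0^{\varphi}\omega(q)s_i'(q)\,dq\le w_id_i .
\]
The second step is Chebyshev's integral inequality, as one factor increases and the other does not. For the third step, note that $s_i'$ takes values in $[0,1]$ and has mass at least $d_i$ on $[0,\varphi]$. Since $\omega$ is positive and non-increasing, the integral of $\omega$ against such a function is smallest for the indicator of $[\varphi-d_i,\varphi]$. \qed
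\end{proof}

\begin{lemma}\label{lem:AGbudget}
Mechanism \mech{AG} is budget feasible.
\end{lemma}

\begin{proof}
Take $\eta=1/e$. By Lemmas~\ref{lem:rule} and~\ref{lem:key}, the total payment is at most $\int_{1/e}^1\Pi(q)\,dq/q\le C(1)+\sum_iw_iD_i$. This is at most $B$ by \eqref{eq:slack} and \eqref{eq:weights}. \qed
\end{proof}

\begin{theorem}\label{thm:AG}
For every valuation with concave types, \mech{AG} is truthful, individually rational and budget feasible, and has guarantee $e/(e-1)$ against $K$. If there is a public bound $h=\varepsilon B$ on the costs, it has guarantee $(1+\varepsilon)e/(e-1)$ against $\opt$.
\end{theorem}

\begin{proof}
It remains to bound the value. By concavity, $v(\bx)\ge\int_0^1Ke^{r-1}dr=(1-1/e)K$. If $h=\varepsilon B$, an optimal allocation costs at most $(1+\varepsilon)B$ under each $\bc^i$. Dividing it by $1+\varepsilon$ shows that $K\ge\opt/(1+\varepsilon)$. \qed
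\end{proof}

\section{Competitive Markets}\label{sec:comp}

In this section and the next, $v$ is a polymatroid valuation and $h=\infty$. The price of a unit is then the unit cost of its owner, and $F(\lambda)=g(\{i:z_i\le\lambda\})$. We use the following notion from~\cite{ks}, applied to all agents whatever their cost.

\begin{definition}
Let $\theta(\bc)=\max_iz_i/\min_iz_i$, with $\theta(\bc)=\infty$ if some cost is zero. The profile $\bc$ is \emph{$\theta$-competitive} if $\theta(\bc)\le\theta$.
\end{definition}

The function $(1+\ln\eta)/\eta$ increases from $0$ to $1$ on $[1/e,1]$. So $\eta_\theta$ in \eqref{eq:gamma} is well defined, and it decreases from $\eta_1=1$ to $\eta_\infty=1/e$.

\paragraph{The Mechanism.}
The proof of Lemma~\ref{lem:AGbudget} discards the term $C(\eta)$. In a competitive market this term is substantial, and we spend it on an atom at the full quantity $K$. For $\eta\in[1/e,1]$ and continuous $f$,
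\begin{equation}\label{eq:avg}
\int_0^1f(\min\{1,\eta e^r\})\,dr=\int_\eta^1f(q)\,\frac{dq}q+(1+\ln\eta)f(1).
\end{equation}
The number $\eta_\theta$ is chosen so that $C(\eta_\theta)$ pays for the atom in the worst case. As $\theta$ is unknown, each agent's value of $\theta$ is computed from the other declarations.

\begin{center}
\begin{boxedminipage}{11cm}
\mech{Averaged Greedy for Competitive Markets (AG-comp)}
\begin{algorithmic}[1]
\small
\State Compute $K=\min_i\opt_{-i}$
\For{$i\in A$}
\State Let $\theta_i=\theta(\bc_{-i})$
\State Set $x_i=\int_0^1\xi_i\big(K\min\{1,\eta_{\theta_i}e^r\};\bc\big)\,dr$
\EndFor
\State \textbf{return} $\bx$ and the payments \eqref{eq:pay}
\end{algorithmic}
\end{boxedminipage}
\end{center}

Since $\theta_i$ does not depend on $c_i$, Lemma~\ref{lem:rule} shows that \mech{AG-comp} is truthful and individually rational. The difficulty for the budget is the most efficient agent. The market looks more competitive without him, so he is treated more generously than the others.

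\begin{lemma}\label{lem:compbudget}
Mechanism \mech{AG-comp} is budget feasible.
\end{lemma}

\begin{proof}
As before we may assume $K=1$. Rename the agents in greedy order, so that $z_1\le\dots\le z_n$. If $z_2=0$, all $\theta_i$ are infinite and Lemma~\ref{lem:AGbudget} applies. Otherwise scale the costs and the budget so that $z_2=1$. Write
\[
m=z_1\le1,\qquad M=z_n\ge1,\qquad\nu=\min\{g(\{1\}),1\}.
\]
Then $s_1(q)=\min\{q,\nu\}$ for $q\le1$.

We have $g(A\setminus\{i\})\ge K=1$ for all $i$, with two consequences. First, $\delta_i(\lambda,q)$ and $I(\lambda,q)$ vanish for $\lambda\ge M$ and $q\le1$. In particular $\Pi(1)\le M$. Second, agent $n$ is not used by $\xi(q)$ for $q\le1$. So $\pi_n(q)=0$ there, and the value of $\theta_n$ is irrelevant. We may thus take $\theta_1=M$ and $\theta_i=M/m$ for all $i\ge2$. Put
\[
\eta=\eta_{M/m},\quad\bar\eta=\eta_M\ge\eta,\quad b=1+\ln\eta,\quad\bar b=1+\ln\bar\eta,\quad\Delta=\bar b-b=\int_\eta^{\bar\eta}\frac{dq}q .
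\]
By \eqref{eq:gamma},
\begin{equation}\label{eq:ids}
bM=m\eta,\qquad\bar bM=\bar\eta,\qquad M\Delta=\bar\eta-m\eta .
\end{equation}
Lemma~\ref{lem:rule} and \eqref{eq:avg} bound the total payment $P$ by
\begin{equation}\label{eq:P}
P\le\int_\eta^1\Pi(q)\,\frac{dq}q+b\,\Pi(1)+\int_\eta^{\bar\eta}\big(\pi_1(1)-\pi_1(q)\big)\frac{dq}q .
\end{equation}

\emph{Isolating agent $1$.} For $\lambda<m$ all terms $\delta_1$ vanish. For $\lambda\in[m,1)$ only agent $1$ is available. There $\delta_1(\lambda,q)=\min\{q,\nu\}$ for $q\le1$, and $O_1(\lambda)=(\nu-\eta)_+$. Hence, for $q\le1$,
\[
\pi_1(q)=\min\{q,\nu\}+\int_1^M\delta_1(\lambda,q)\,d\lambda,
\qquad D_1=(1-m)\nu+\int_1^Md_1\,d\lambda .
\]
Moreover, $C(\eta)\ge m\eta+(1-m)(\eta-\nu)_+$, and $b\,\Pi(1)\le bM=m\eta$. For $\lambda\in[1,M]$ let
\[
R(\lambda)=\int_{\bar\eta}^{\max\{\bar\eta,\varphi(\lambda)\}}\delta_1(\lambda,q)\,\frac{dq}q .
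\]
As $\delta_1\ge0$, we have $O_1-\int_\eta^{\bar\eta}\delta_1\,dq/q\le R\le O_1$. Inserting these facts and Lemma~\ref{lem:key} into \eqref{eq:P} yields
\[
P\le C(1)+\sum_{i\ge2}w_iD_i+(1-m)(\nu-\eta)+\int_\eta^{\bar\eta}(\nu-q)_+\frac{dq}q+\int_1^M(R+\Delta d_1)\,d\lambda .
\]
Let $W=\sum_{i\ge2}w_i\le1-w_1$. By \eqref{eq:slack}, $B\ge C(1)+\sum_{i\ge2}w_iD_i+(1-W)D_1$. Subtracting, we get
\begin{equation}\label{eq:main}
B-P\ge(1-m)(\eta-W\nu)-\int_\eta^{\bar\eta}(\nu-q)_+\frac{dq}q+\int_1^M\big((1-W-\Delta)d_1-R\big)\,d\lambda .
\end{equation}
From $s_1(q)=\min\{q,\nu\}$ we also obtain
\[
W=1-\frac b2-\frac\nu{2\eta}\ \text{ if }\nu\le\eta,
\qquad W=\frac12\ln\frac1\nu\ \text{ if }\nu>\eta .
\]
We now show that the right side of \eqref{eq:main} is non-negative.

\emph{Case 1: $\nu\le4\bar\eta^2$.} We have $R\le w_1d_1\le(1-W)d_1$ and $d_1\le\nu$. So the last integral in \eqref{eq:main} is at least $-(M-1)\Delta\nu$. Using $M\Delta=(1-m)\eta+(\bar\eta-\eta)$ gives
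\begin{equation}\label{eq:case1}
B-P\ge(1-m)\big(\eta(1-\nu)-W\nu\big)+\int_\eta^{\bar\eta}\Big(\min\Big\{\frac\nu q,1\Big\}-\nu\Big)dq .
\end{equation}
The integrand is non-negative.

Suppose first that $\nu=\sigma\eta$ with $\sigma\le1$. The function $2\eta-b=2\eta-1-\ln\eta$ is convex and at most $1$ at both ends of $[1/e,1]$. Hence $\eta-b/2\le1/2$, and
\[
\eta(1-\nu)-W\nu=\eta\Big(1-\sigma\Big(1+\eta-\frac b2\Big)+\frac{\sigma^2}2\Big)\ge\frac\eta2(1-\sigma)(2-\sigma)\ge0 .
\]

Suppose next that $\nu>\eta$, and let $a=\min\{\nu,\bar\eta\}$. The integral in \eqref{eq:case1} is at least $(a-\eta)(1-\nu)\ge(1-m)(a-\eta)(1-\nu)$. The standard inequality $\ln(1/\nu)\le(1-\nu)/\sqrt\nu$ then gives
\[
B-P\ge(1-m)(1-\nu)\big(a-\sqrt\nu/2\big).
\]
This is non-negative, because $\nu>1/4$ and $\nu\le4\bar\eta^2$ imply $a\ge\sqrt\nu/2$.

\emph{Case 2: $\nu>4\bar\eta^2$.} Now $\nu>\bar\eta\ge\eta$, so $W<-\ln(2\bar\eta)$ and
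\begin{equation}\label{eq:case2}
W+\bar b<1-\ln2<1/e\le\bar\eta .
\end{equation}
By \eqref{eq:ramp}, $\delta_1(\lambda,q)/q\le d_1/\varphi$ for $q\le\varphi$. Thus $R\le d_1(\varphi-\bar\eta)_+/\varphi\le(1-\bar\eta)d_1$. Together with $\Delta\le\bar b$ and \eqref{eq:case2}, this shows that the last integral in \eqref{eq:main} is non-negative. The middle integral equals $\nu\Delta-(\bar\eta-\eta)$. By \eqref{eq:ids} we have $M\Delta\ge(1-m)\bar\eta$, and so
\[
B-P\ge M\Delta\Big(1-\frac\nu M\Big)-(1-m)W\nu\ge(1-m)\big(\bar\eta-\nu(\bar b+W)\big)\ge0 .
\]
The last step uses \eqref{eq:case2} and $\nu\le1$. \qed
\end{proof}

\begin{lemma}\label{lem:compvalue}
If $\bc$ is $\theta$-competitive, \mech{AG-comp} obtains value at least $K/\gamma_\theta$.
\end{lemma}

\begin{proof}
We have $\theta_i\le\theta$, and so $\eta_{\theta_i}\ge\eta_\theta$, for all $i$. Hence $\bx\ge\int_0^1\xi(K\min\{1,\eta_\theta e^r\})\,dr$ in every coordinate. Since $v$ is monotone and concave, \eqref{eq:avg} gives $v(\bx)\ge K(2-\eta_\theta+\ln\eta_\theta)$. \qed
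\end{proof}

Lemmas~\ref{lem:rule}, \ref{lem:compbudget} and~\ref{lem:compvalue} together prove our main theorem.

\begin{theorem}\label{thm:main}
For every polymatroid valuation, \mech{AG-comp} is truthful, individually rational and budget feasible on all cost profiles. Simultaneously for all $\theta\in[1,\infty]$, it has guarantee $\gamma_\theta$ against $\min_i\opt_{-i}$ on $\theta$-competitive profiles.
\end{theorem}

Since $\opt\le\opt_{-i}+v_i$, the guarantee against $\opt$ is $\gamma_\theta/(1-\varepsilon)$ whenever $v_i\le\varepsilon\,\opt$ for all $i$, with $\varepsilon<1$. Table~\ref{tab:values} lists some values.

\begin{table}[t]
\centering
\setlength{\tabcolsep}{6pt}
\renewcommand{\arraystretch}{1.2}
\caption{Optimal guarantees for polymatroid valuations and unbounded costs.}\label{tab:values}
\begin{tabular}{|l||c|c|c|c|c|c|c|}
\hline
$\theta$ & 1 & 1.1 & 1.5 & 2 & 3 & 10 & $\infty$\\
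\hline
against $K$ & 1 & 1.067 & 1.210 & 1.302 & 1.394 & 1.524 & 1.582\\
against $\opt$ & 1 & 1.191 & 1.811 & 2.386 & 3.197 & 5.605 & $\infty$\\
\hline
\end{tabular}
\end{table}

\paragraph{Lower Bound.}
The hard instances have many small agents.

\begin{theorem}\label{thm:lower}
Let $\theta\in(1,\infty]$. No truthful, individually rational and budget feasible mechanism has a guarantee below $\gamma_\theta$ against $K$, or against $\opt$, on $\theta$-competitive profiles. This holds for linear valuations with equal values, even if $c_i\le\varepsilon B$ for all $i$ and a fixed $\varepsilon>0$.
\end{theorem}

\begin{proof}
As $\gamma_\theta\to\gamma_\infty$, it suffices to treat finite $\theta$. Let $\eta=\eta_\theta$, $a=(\theta-\eta)/(1-\eta)$ and $k=a-\theta>0$. Take $n$ agents of value $1$. Their costs are independent on $[1,\theta]$, with distribution function $H(z)=k/(a-z)$. The only atom is $H(1)=\eta$, and the mean is $\mu=\theta-\int_1^\theta H=\theta+k\ln\eta$. Let $B=n(\mu+\zeta)$ for some $\zeta>0$. Every profile is $\theta$-competitive, and $\theta\le\varepsilon B$ for large $n$. With probability tending to $1$ the total cost is at most $B$, and then $K\ge n-1$.

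Fix $i$ and $\bc_{-i}$. By Theorem~\ref{thm:at}, $x_i$ is an average of indicator functions of initial segments of $[1,\theta]$. The payment is at least the same average of the corresponding posted-price payments. A non-empty segment with right end $z$ has probability $H(z)$ and expected payment $zH(z)=aH(z)-k$. The empty segment has probability $0$ and payment $0\ge-k$. Hence $\mathbb E[p_i]\ge a\,\mathbb E[x_i]-k$.

Summing over $i$ gives $\mathbb E[v(\bx)]\le(B+nk)/a$. Letting $n\to\infty$ and then $\zeta\to0$, any guarantee $\gamma$ satisfies
\[
\frac1\gamma\le\frac{\mu+k}a=1+\frac ka\ln\eta .
\]
With $b=1+\ln\eta=\eta/\theta$ we have $k/a=(\eta-b)/(1-b)$. The right side therefore equals $1-\eta+b=1/\gamma_\theta$. \qed
\end{proof}

The case $\theta=\infty$ shows that the guarantee against $K$ in Theorem~\ref{thm:AG} is also optimal.

\section{Competitive Markets and the Full Optimum}\label{sec:opt}

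We now compare with $\opt$, still with a polymatroid valuation and unbounded costs. Here $\theta<\infty$ is known, and $\gamma=1+2\ln\theta$. We may assume $g(A)>0$.

\paragraph{The Mechanism.}
For each $S\subseteq A$, let $y^S$ be the vector given by the polymatroid greedy algorithm on $S$ in order of index. It is supported on $S$, has sum $g(S)$, and does not depend on the costs. Let
\[
\psi(S,\lambda)=y^S\cdot\min\Big\{1,\frac B{\lambda g(S)}\Big\},\qquad S_\lambda=\{k:z_k\le\lambda\},
\]
with $\psi(S,\lambda)=0$ if $g(S)=0$. Thus $\psi(S_\lambda,\lambda)$ is what the budget buys at the posted price $\lambda$. We average these purchases up to a threat $\tau_i$ that is set by the rivals of $i$.

\begin{center}
\begin{boxedminipage}{11cm}
\mech{Averaged Prices (AP-$\theta$)}, on a $\theta$-competitive profile
\begin{algorithmic}[1]
\small
\For{$i\in A$}
\State Let $\tau_i=\theta\min_{k\ne i}z_k$
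\State Set $x_i=\frac1{\gamma v_i}\Big(\psi_i(A,\tau_i)+\int_{z_i}^{\tau_i}\psi_i(S_\lambda,\lambda)\,\frac{d\lambda}\lambda\Big)$
\EndFor
\State \textbf{return} $\bx$ and the payments \eqref{eq:pay}
\end{algorithmic}
\end{boxedminipage}
\end{center}

We have $x_i\le1$, since $\psi_i\le v_i$ and $\tau_i\le\theta^2z_i$. The rule extends to all other profiles as follows. If $\bc_{-i}$ is not $\theta$-competitive, then $x_i=0$. Otherwise the profile is $\theta$-competitive exactly for $z_i\in[\max_{k\ne i}z_k/\theta,\ \tau_i]$. Above this interval we set $x_i=0$. Below it, $x_i$ keeps its value at the left end.

\begin{lemma}\label{lem:APbudget}
Mechanism \mech{AP-$\theta$} is truthful, individually rational and budget feasible.
\end{lemma}

\begin{proof}
The set $S_\lambda$ does not depend on $z_i$ as long as $z_i\le\lambda$. So $x_i$ is non-increasing and vanishes above $\tau_i$, and Theorem~\ref{thm:at} applies. On a $\theta$-competitive profile with $m=\min_kz_k$, formula \eqref{eq:pay} gives
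\[
\gamma p_i=\tau_i\psi_i(A,\tau_i)+\int_{z_i}^{\tau_i}\psi_i(S_\lambda,\lambda)\,d\lambda .
\]
The first term is at most $By^A_i/g(A)$, so these terms sum to at most $B$. The integrals sum to at most $\int_m^{\theta^2m}(B/\lambda)\,d\lambda=2B\ln\theta$.

On any other profile, a winner lies below his interval. He is then strictly more efficient than all others, so he is the only winner. He is paid as at the left end of his interval, which is at most $B$. \qed
\end{proof}

\begin{lemma}\label{lem:APvalue}
On $\theta$-competitive profiles, \mech{AP-$\theta$} obtains value at least $\opt/\gamma$.
\end{lemma}

\begin{proof}
Let $m=\min_kz_k$ and $T=\theta m$, so that $z_i\le T\le\tau_i$. For $\lambda\ge T$ we have $S_\lambda=A$, and $\lambda\psi_i(A,\lambda)$ is non-decreasing. Hence
\[
\psi_i(A,\tau_i)+\int_T^{\tau_i}\psi_i(A,\lambda)\frac{d\lambda}\lambda\ge T\psi_i(A,T)\Big(\frac1{\tau_i}+\int_T^{\tau_i}\frac{d\lambda}{\lambda^2}\Big)=\psi_i(A,T).
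\]
So $v_ix_i\ge y_i$ for the vector $y=\frac1\gamma\big(\psi(A,T)+\int_m^T\psi(S_\lambda,\lambda)\,d\lambda/\lambda\big)$. This vector lies in the polymatroid, as the total weight is $(1+\ln\theta)/\gamma\le1$. Therefore
\[
\gamma\,v(\bx)\ge\min\Big\{g(A),\frac BT\Big\}+\int_m^T\min\Big\{F(\lambda),\frac B\lambda\Big\}\frac{d\lambda}\lambda .
\]
If $Tg(A)\le B$, the first term is $g(A)\ge\opt$. Otherwise let $\lambda_0=\inf\{\lambda:\lambda F(\lambda)\ge B\}\in[m,T]$. The right side then equals
\[
\frac B{\lambda_0}+\int_m^{\lambda_0}F(\lambda)\frac{d\lambda}\lambda\ge\frac1{\lambda_0}\Big(B+\int_0^{\lambda_0}F(\lambda)\,d\lambda\Big)\ge\opt .
\]
The last step holds because $B\ge C(\opt)\ge\int_0^{\lambda_0}(\opt-F(\lambda))\,d\lambda$ by \eqref{eq:cost}. \qed
\end{proof}

\paragraph{Lower Bound.}
Take a linear valuation with $v_1=1$ and $v_2=\varepsilon$, and let $B=1$ and $z_2=\theta$. The profile is $\theta$-competitive for all $c_1\in[1,\theta^2]$, and $\opt\ge1/c_1$. A guarantee $\gamma'$ forces $x_1\ge1/(\gamma'c_1)-\varepsilon$. By Theorem~\ref{thm:at}, the payment at $c_1=1$ is then at least $(1+2\ln\theta)/\gamma'-\varepsilon\theta^2$. This must be at most $1$ for every $\varepsilon>0$, so $\gamma'\ge1+2\ln\theta$. Together with Lemmas~\ref{lem:APbudget} and~\ref{lem:APvalue}, this proves the following.

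\begin{theorem}\label{thm:log}
Let $\theta\in[1,\infty)$ be known. For polymatroid valuations and $\theta$-competitive profiles of at least two agents with unbounded costs, the best guarantee against $\opt$ of a truthful, individually rational and budget feasible mechanism is exactly $1+2\ln\theta$.
\end{theorem}

\section{Costs Bounded by the Budget}\label{sec:two}

We return to arbitrary concave types, now with $h=B$ and no assumption on competition.

\paragraph{The Mechanism.}
We use the greedy step of Klumper and Sch\"afer~\cite{ks}, with units ordered by price. Neither threats nor a separate branch for one valuable agent are needed.

\begin{center}
\begin{boxedminipage}{11cm}
\mech{Half Greedy (HG)}
\begin{algorithmic}[1]
\small
\State Let $Q=\opt(\bc)/2$ and set $\bx=\xi(Q;\bc)$
\State \textbf{return} $\bx$ and the payments \eqref{eq:pay}
\end{algorithmic}
\end{boxedminipage}
\end{center}

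\begin{lemma}\label{lem:HG}
Mechanism \mech{HG} is budget feasible.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:rule} it suffices to show $\Pi(Q)\le B$.

Suppose first that $F(\lambda)-F^i(\lambda)\le Q$ for all $i$ and $\lambda$. We claim that $I(\lambda,Q)\le(2Q-F(\lambda))_+$, which gives $\Pi(Q)\le C(2Q)\le B$. If $F\le Q$, then $I\le Q\le2Q-F$. If $F>Q$, then $I=\sum_i(Q-F^i)_+$. Let $k$ be the number of positive terms. The claim is clear for $k=0$. For $k=1$ it follows from $F^i\ge F-Q$. For $k\ge2$, Lemma~\ref{lem:sub}(c) bounds each positive term by $s_i(F)-(F-Q)$, so $I\le F-k(F-Q)\le2Q-F$.

Otherwise there are $i$ and $\lambda_1$ such that $f=F(\lambda_1)$ and $f^i=F^i(\lambda_1)$ satisfy $f-f^i>Q$. For $\lambda\ge\lambda_1$ and $k\ne i$, Lemma~\ref{lem:sub}(c) gives
\[
F^k(\lambda)\ge f-s_k(f)\ge s_i(f)\ge f-f^i>Q .
\]
Thus $I(\lambda,Q)=(Q-F^i(\lambda))_+$ for $\lambda\ge\lambda_1$. Using $I\le Q$ below $\lambda_1$, and then \eqref{eq:cost}, we obtain
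\begin{align*}
\Pi(Q)&\le\lambda_1Q+\int_{\lambda_1}^\infty\big(f^i+Q-F^i(\lambda)\big)_+\,d\lambda\\
&=C^i(f^i+Q)-C^i(f^i)\le C^i(f)-C^i(f^i).
\end{align*}
Let $E=\sum_{k\ne i}c_k\xi_k(f;\bc)$. Under $\bc^i$ the allocation $\xi(f;\bc)$ costs at most $B+E$, so $C^i(f)\le B+E$. By Lemma~\ref{lem:sub}(b), $C^i(f^i)\ge E$. Hence $\Pi(Q)\le B$. \qed
\end{proof}

The value of \mech{HG} is $\opt/2$ by construction. Lemmas~\ref{lem:rule} and~\ref{lem:HG} therefore give our last result.

\begin{theorem}
For every valuation with concave types and costs at most $B$, mechanism \mech{HG} is truthful, individually rational and budget feasible, and has guarantee $2$ against $\opt$.
\end{theorem}

\section{Conclusion and Future Work}

For polymatroid valuations and unbounded costs, we determined the optimal guarantee in $\theta$-competitive markets for every $\theta$. It is $\gamma_\theta$ against the monopoly-free optimum and $1+2\ln\theta$ against the full optimum. For the first benchmark, markets of small bidders are already the worst case, and nothing is lost by not knowing $\theta$. For concave types, the number of types has no effect on our guarantees.

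We have not determined the optimal guarantee against $\opt$ under the assumption $c_i\le B$. Our results place it in $[e/(e-1),2]$ for concave types, and in $[\gamma_\theta,\min\{2,1+2\ln\theta\}]$ for polymatroid valuations in $\theta$-competitive markets. Our analysis also relies on cheapest allocations that grow with the quantity. This fails for general concave valuations with diminishing returns, and we leave open whether $e/(e-1)$ against $K$ is attainable for them in every finite market.

\appendix
\section{Computational Efficiency}\label{app}

Suppose the $l_j$ are piecewise linear and given explicitly, and the $g_j$ are given by value oracles. Then all four mechanisms need only polynomially many operations on real numbers, where a logarithm, a square root or an evaluation of $\eta_\theta$ counts as one operation.

Fix $i$ and $\bc_{-i}$, and let the declaration $u$ of agent $i$ vary. The order within his type changes at most $n$ times. Between two changes, the units form polynomially many blocks of equal price, one for each agent and linear piece. Each price is constant or proportional to $u$, so the order of the blocks changes polynomially often. The same holds under each $\bc^k$.

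While these orders are fixed, $\xi_i(q)$ is a fixed piecewise linear function of $q$. Each of $\opt(\bc)$ and $\opt(\bc^k)$ is monotone in $u$, and has the form $\alpha+\beta u$ or $\alpha+\beta/u$ while its last block stays the same. Two such expressions coincide or meet at most twice, so $K$ has polynomially many pieces of these forms. Recall that $\theta_i$ does not depend on $u$. By \eqref{eq:avg}, on each of polynomially many intervals $x_i$ is a linear combination of $1$, $K$ and $\ln K$. For \mech{HG} it is a linear combination of $1$ and $\opt$. All these functions have elementary antiderivatives, which gives the payments \eqref{eq:pay}.

For \mech{AP-$\theta$}, the function $\psi_i(S_\lambda,\lambda)$ has $O(n)$ pieces, each constant or proportional to $1/\lambda$. The allocation and the payments are then explicit.

\end{document}
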